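# Stable Centroidal Voronoi Tessellations — Angle Guarantees in the Plane and on Smooth Surfaces

Claude

*Autonomous unpublished manuscript*

Meshes dual to centroidal Voronoi tessellations (CVTs) are widely used because their triangles are well shaped in experiments. We prove an explicit guarantee for stable CVTs, the local minimizers of the CVT energy. For constant density in the plane, every dual triangle outside a boundary layer a few cells thick has all angles larger than 24°. On a closed C² surface with positive continuous density, the same bound holds for every dual triangle of a stable constrained CVT whose energy is below a threshold depending on the surface and the density. A large number of seeds cannot replace the energy condition: we construct a smooth sphere in 3D that has, for every large n, a stable constrained CVT with all n seeds in one plane. Finally, on a fixed closed C² surface and for large n, region teleportation and moves of two seeds reach an evenly spaced configuration with the angle guarantee from any start, in O(n) energy-decreasing moves.

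Key Words: centroidal Voronoi tessellation, stable CVT, constrained CVT, guaranteed-quality meshing, remeshing, region teleportation

## 1. INTRODUCTION

In a *centroidal Voronoi tessellation* (CVT), every seed is the center of mass of its own cell. CVTs are the critical points of an energy, and a standard way of meshing a domain or a surface is to minimize this energy and join the seeds of adjacent cells [Du et al. 1999; Du et al. 2003; Yan et al. 2009].

Liu et al. [2009] proved that the energy is C² in convex planar domains with smooth density, and showed that quasi-Newton methods minimize it quickly. They distinguish *stable* CVTs, which are local minimizers, from unstable ones, and they aim for the former because their cells are more compact. They also note that available methods find only local minimizers, and that region teleportation, a heuristic for leaving a poor one, lacks theoretical support.

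A user of these methods needs to know how bad the mesh at a local minimizer can be. The centroid condition alone allows arbitrarily small angles. We show that the Hessian, which Liu et al. use for acceleration, also controls the individual triangles. Our contributions are the following:

—in a stable planar CVT with constant density, triangles away from the boundary have all angles above 24°, whatever the number of seeds and the energy;

—the same bound holds for all triangles of a stable constrained CVT of sufficiently low energy on a closed C² surface;

—on a certain smooth sphere in 3D, stable constrained CVTs with arbitrarily many seeds fail to mesh the surface;

—for large n, region teleportation combined with two-seed moves removes such failures and all angles of at most 24°, in O(n) moves.

Section 2 fixes notation and reviews earlier work. Sections 3 to 6 present the four results, and Section 7 discusses their limits. The proofs are in the appendices.

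## 2. BACKGROUND AND PREVIOUS WORK

### 2.1 CVT formulation

Let $S$ be a compact planar domain, or a *closed surface*, meaning a compact C² surface without boundary in $\mathbb R^N$. Let $\rho>0$ be a continuous density on $S$. For distinct seeds $X=(p_1,\dots,p_n)$ in $S$, the cell $\Omega_i$ consists of the points of $S$ that have $p_i$ as a nearest seed. All distances are Euclidean, so on a surface this is the constrained formulation of Du et al. [2003]. The energy and the covering radius are

$$F(X)=\int_S\rho(x)\min_i|x-p_i|^2\,dA,\qquad \varepsilon(X)=\max_{x\in S}\min_i|x-p_i|.$$

DEFINITION 1. *A* stable CVT *is given by a local minimizer of $F$, and an* optimal CVT *by a global minimizer. A* vertex *is a point with at least three nearest seeds. Any three of these seeds form a* dual triangle.

When four or more cells meet, this definition covers every way of triangulating their seeds.

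On a closed surface, the part of $S$ within distance $r\le\operatorname{diam}S$ of one of its points has area comparable to $r^2$. It follows that

$$c\,\varepsilon^4\le F\le C\varepsilon^2,\qquad F\ge c/n. \tag{1}$$

Here and below, $c$ and $C$ are positive constants that do not depend on the seeds or their number.

We will quote one sampling theorem [Edelsbrunner and Shah 1997; Amenta and Bern 1999]. For a smooth closed surface in $\mathbb R^3$ there is $\varepsilon_0>0$ such that, for seeds in general position with $\varepsilon<\varepsilon_0$, the dual triangles form a triangulated surface homeomorphic to $S$.

### 2.2 Mesh quality

Gruber [2001; 2004] proved that the separation and the covering radius of optimal CVTs on a surface are both of order $n^{-1/2}$, and that most cells are nearly regular hexagons. Choksi and Lu [2020] give explicit bounds for optimal cells in 3D. These arguments compare a minimizer with distant configurations, so they do not apply to local minimizers.

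The Hessian of $F$ goes back to Iri et al. [1984]. Urschel [2017] studies conditions for a CVT to be a local minimizer. The stability of the body-centered cubic lattice was established recently [Aydın and Iacobelli 2026; Luo and Xie 2026]. Our question runs in the opposite direction, from stability to geometry.

Angle guarantees are known for other meshing methods. Delaunay refinement gives about 20.7° in the algorithm of Ruppert [1995] and 30° in that of Chew [1993]. The grid-based method of Hass and Trnkova [2020] gives about 35° for fine surface meshes. We know of no published angle bound for local minimizers of the CVT energy.

## 3. ANGLES IN THE PLANE

Consider the Voronoi diagram of the seeds in the whole plane. Call a seed *interior* if its cell in this diagram lies in the interior of the domain.

THEOREM 1. *Let $X$ be a stable CVT of a compact planar domain with constant density. Let $v$ be a vertex, and suppose that all nearest seeds of all vertices within two Voronoi edges of $v$ are interior. Then every dual triangle at $v$ has all its angles strictly between 24° and 132°.*

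The proof is in Appendix A. A small angle means that two seeds are close together while their common edge reaches far from them. Sliding the two seeds in opposite directions then rotates the edge and saves energy. The main step compares this saving with the cost of leaving the centroids, for cells of any shape.

EXAMPLE 1. *A grid of congruent $a\times b$ rectangles is a CVT of the rectangle that it fills. Its dual triangles have an angle $\arctan(b/a)$, which can be arbitrarily small. Hence stability cannot be omitted.*

REMARK 1. *The proof moves at most two seeds at a time. In a convex domain, a CVT that violates the conclusion at such a vertex therefore has a direction of negative curvature involving only one or two nearby seeds.*

## 4. ANGLES ON SURFACES

THEOREM 2. *Let $S\subset\mathbb R^N$ be a closed C² surface and let $\rho>0$ be continuous. There is $F_0=F_0(S,\rho)>0$ such that, in every stable CVT with $F<F_0$, all angles of all dual triangles are larger than 24°.*

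The proof is in Appendix B. It makes no assumption on the relative sizes of the cells.

COROLLARY 1. *Let $S\subset\mathbb R^3$ be a smooth closed surface, let $\rho>0$ be continuous, and let $F_0$ be sufficiently small. Suppose that a descent method starts with $F<F_0$ and converges to a stable CVT. From some iteration on, all dual triangles have angles larger than 24°. Whenever these iterates are in general position, the triangles form a surface homeomorphic to $S$.*

PROOF: By compactness, a triple that is a dual triangle for infinitely many iterates is also one in the limit. Its angles therefore eventually exceed 24°. The last assertion follows from (1) and the sampling theorem. □

For independent uniformly distributed initial seeds, the condition $F<F_0$ holds with probability tending to one as $n\to\infty$. Theorem 2 also applies to every optimal CVT with sufficiently many seeds.

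## 5. STABLE CVTS OF HIGH ENERGY

One might expect every stable CVT with many seeds to have low energy. On a mesh surface there is a simple obstruction.

EXAMPLE 2. *Let $S$ be the boundary of a regular tetrahedron, with $\rho=1$. For seeds in the base, the energy is four times the planar energy of the base plus a constant. An optimal CVT of the base has its seeds in the interior of that face. It is therefore a stable CVT of the tetrahedron, for every $n$.*

Here the creases confine the seeds. The same failure can occur without creases.

THEOREM 3. *There is a $C^\infty$ surface $S\subset\mathbb R^3$, diffeomorphic to a sphere, with the following property. For $\rho=1$ and every sufficiently large $n$, it has a stable CVT whose $n$ seeds lie in one plane and whose energy is at least a positive constant independent of $n$.*

The construction is in Appendix C. Coplanar triangles cannot form a mesh of a sphere, and the energy exceeds the optimum by a factor of order $n$. The seeds are held in place by distant parts of the surface that belong to their cells.

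## 6. REGION TELEPORTATION

Region teleportation [Cohen-Steiner et al. 2004] deletes a seed where it is of little use and reinserts it where it is needed. Let $\delta(X)$ be the smallest distance between seeds. We allow two kinds of *move*:

—transfer one seed of a closest pair to a point of $S$ farthest from the seeds;

—displace at most two seeds on $S$, each by at most $\varepsilon(X)$.

THEOREM 4. *Let $S$ be a closed C² surface and let $\rho>0$ be continuous. There are positive constants $n_0,\lambda,c,C$, depending on $S$ and $\rho$, such that every configuration with $n\ge n_0$ seeds satisfies at least one of the following:*

*(a) $\delta>\lambda\varepsilon$, $\varepsilon\le Cn^{-1/2}$, and all dual triangles have all angles larger than 24°;*

*(b) some move lowers the energy by at least $cF(X)^2$.*

*Starting from any configuration, at most $Cn$ moves as in (b) lead to a configuration satisfying (a).*

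The proof is in Appendix D. By (1), a configuration satisfying (a) has energy within a constant factor of the optimum. The count of moves remains valid if steps that do not increase the energy, such as Lloyd or L-BFGS iterations, are inserted between them. The analysis of the first kind of move is the removal and insertion argument used for optimal CVTs [Gruber 2004]. The new ingredient is that every small angle also yields a definite decrease.

## 7. CONCLUSION AND DISCUSSION

Stability gives an explicit angle bound for CVT meshes, away from the boundary in the plane and at low energy on smooth closed surfaces. On surfaces the energy condition cannot be replaced by a lower bound on the number of seeds, but teleportation enforces it.

We do not claim that 24° is sharp, and we have not reached the 30° of Chew's algorithm. The constants in Theorems 2 and 4 come from compactness arguments, and Theorem 4 counts moves rather than arithmetic operations. Corollary 1 assumes convergence to a stable CVT. Triangles at a boundary or a crease, and slivers in volume meshes, are not covered.

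## A. PROOF OF THEOREM 1

**Second variation** – In the plane, inequality (3) below expresses that the known Hessian is positive semidefinite. We derive it in a form that also applies to surfaces. Let $m_i=\int_{\Omega_i}\rho\,dA$, let $E_{ij}$ be the set of points whose nearest seeds are exactly $p_i$ and $p_j$, and let $d\sigma$ be arc length.

LEMMA 1. *Let $X$ be stable, and let $a_i$ be tangent to $S$ at $p_i$. In the plane, assume that $a_i=0$ unless $p_i$ is interior. On a closed surface, assume that the bisector of two seeds is transversal to $S$ wherever both are nearest. Then*

$$\int_{\Omega_i}\rho\;a_i\cdot(x-p_i)\,dA=0, \tag{2}$$

$$\sum_{i<j}\int_{E_{ij}}\frac{\rho\,J_{ij}^2}{|p_i-p_j|}\,d\sigma\le(1+C\varepsilon)\sum_i m_i|a_i|^2, \tag{3}$$

*where $J_{ij}=a_i\cdot(x-p_i)-a_j\cdot(x-p_j)$. In the plane the term $C\varepsilon$ is absent.*

PROOF: Move the seeds along curves $p_i(\tau)$ in $S$ with $p_i'(0)=a_i$ and $|p_i''(0)|\le C|a_i|^2$, using straight lines in the plane. Keeping the old cells, put

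$$G(\tau)=\sum_i\int_{\Omega_i}\rho\,|x-p_i(\tau)|^2\,dA.$$

For small $\tau$ we have $G(\tau)\ge F(X(\tau))\ge G(0)$. Hence $G'(0)=0$ for all choices of the $a_i$, which gives (2). Also, $G''(0)/2$ is at most the right side of (3).

The difference $G(\tau)-F(X(\tau))$ is the integral of the nonnegative saving from reassigning points to their nearest seeds. Near a compact arc of $E_{ij}$, use $g=|x-p_j|^2-|x-p_i|^2$ as a transversal coordinate. Its gradient along $S$ has length at most $2|p_i-p_j|$. At time $\tau$, this difference of squared distances is $g+2\tau J_{ij}+O(\tau^2)$. Where $g$ lies between $0$ and $-2\tau J_{ij}$, the saving is thus at least $|g+2\tau J_{ij}|-O(\tau^2)$. Its integral in $g$ is $2\tau^2J_{ij}^2+o(\tau^2)$.

The arc therefore saves at least $\tau^2\int\rho J_{ij}^2|p_i-p_j|^{-1}d\sigma+o(\tau^2)$. The total saving is at most $G(\tau)-G(0)$. Exhausting the sets $E_{ij}$ by finitely many disjoint compact arcs proves (3). □

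**Two facts about planar regions** – Write $|U|$ for the area of $U$.

LEMMA 2. *Let $U$ be bounded by a polar curve $r=r(\varphi)$, with $r$ positive and Lipschitz. Let $h$ be the distance from the origin to the tangent line, and let $u(\varphi)$ be the boundary value of a linear function. Then*

$$\int_{\partial U}\frac{u^2}{h}\,d\sigma=\int_0^{2\pi}u'(\varphi)^2\,d\varphi.$$

PROOF: We may take $u=r\cos\varphi$. We have $d\sigma/h=r^{-2}(r^2+r'^2)\,d\varphi$. The two integrands in $\varphi$ therefore differ by

$$(r^2+r'^2)\cos^2\varphi-(r'\cos\varphi-r\sin\varphi)^2=\tfrac12(r^2\sin2\varphi)',$$

whose integral vanishes. □

LEMMA 3. *In Cartesian coordinates $(s,t)$, let $U\subset\{t\ge-b\}$, and let $\bar t$ be the mean of $t$ over $U$. If the values of $u=s-kt$ on $U$ lie in an interval of length $W$, then $|U|\le2W(b+\bar t)$.*

PROOF: The coordinates $(u,t)$ preserve area. If $f(u)$ is the measure of the slice of $U$ at $u$, then

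$$|U|(b+\bar t)=\int_U(t+b)\,dA\ge\frac12\int f^2\,du\ge\frac{|U|^2}{2W}.\qquad\square$$

**Balanced seeds** – For later use, we allow the seeds to form any closed set $K\subset\mathbb R^2$. Call a set $P$ of isolated points of $K$ *balanced* if their cells are bounded polygons and the planar relations (2) and (3) hold, with $\rho=1$, whenever only one or two points of $P$ are displaced. By Lemma 1, the interior seeds in Theorem 1 form a balanced set.

On the edge between two seeds, their distance is $2h$, where $h$ is measured from either seed. This connects (3) with Lemma 2.

LEMMA 4. *Let $p$ belong to a balanced set, and let $2b$ be its distance to the nearest other seed. Then its cell lies within distance $(2\pi-1)b$ of $p$.*

PROOF: Put the origin at $p$. Let $U$ be the cell and $D$ its diameter. Displace $p$ alone by a unit vector $a$ parallel to a diameter, and put $u=a\cdot x$. The total variation of $u$ around $\partial U$ is at least $2D$. Cauchy–Schwarz, Lemma 2 and (3) give

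$$\frac{(2D)^2}{2\pi}\le\int_0^{2\pi}u'^2\,d\varphi\le2|U|,$$

so $D^2\le\pi|U|$. The centroid is the origin, and one edge line is at distance $b$. Lemma 3 with $k=0$ gives $|U|\le2Db$. Hence $D\le2\pi b$. Since $U$ contains the disc of radius $b$ about $p$, no point of $U$ is farther than $D-b$ from $p$. □

**Rotating an edge** – The next estimate is the core of the proof.

LEMMA 5. *Let two seeds of a balanced set be at $(0,\pm1)$, with common edge $e=[\alpha,\beta]\times\{0\}$. For any real $k$, put $\kappa=1+k^2$. Then*

$$\int_\alpha^\beta\left[(s+k)^2+\frac{(s^2-k^2)^2}{1+s^2}\right]ds\le2\pi\kappa^2. \tag{4}$$

PROOF: In each of the two cells, use coordinates $(s,t)$ centered at its seed. The $s$-direction is the same for both, and $t$ points away from $e$. Each cell then lies in $t\ge-1$, and $e$ lies on $t=-1$. Put $u=s-kt$ in each cell.

Displace the first seed by $\nabla u$ and the second by $-\nabla u$, each computed in its own coordinates. Both vectors have squared length $\kappa$. On $e$ we have $J^2=4u^2$, and on the other edges of the two cells $J^2=u^2$. Twice (3) thus reads

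$$\sum_U\left(\int_{\partial U}\frac{u^2}{h}\,d\sigma+\int_eu^2\,ds\right)\le2\kappa\sum_U|U|,$$

with sums over the two cells. The inequality must hold for at least one of them separately. For that cell, Lemma 3 gives $|U|\le2W\le\int|u'|\,d\varphi$. By Lemma 2,

$$\int_0^{2\pi}u'^2\,d\varphi+\int_eu^2\,ds\le2\kappa\int_0^{2\pi}|u'|\,d\varphi.$$

Completing the square yields

$$\int_0^{2\pi}(|u'|-\kappa)^2\,d\varphi+\int_eu^2\,ds\le2\pi\kappa^2.$$

On $e$ we have $u=s+k$, $|d\varphi|=ds/(1+s^2)$ and $|u'|=1+s^2$. Discarding the rest of the first integral gives (4). □

Write $\beta=\cot\theta$ and $\alpha=\cot\theta'$, with $0<\theta<\theta'<\pi$. The left side of (4) equals

$$I(\theta,\theta')=\Big[\tfrac23s^3+ks^2-\kappa s\Big]_{\cot\theta'}^{\cot\theta}+\kappa^2(\theta'-\theta),$$

with angles in radians. Take $k=1/6$, so that $2\pi\kappa^2<6.64$. Direct evaluation gives Table I.

| $\theta$ | $\theta'$ | $\cot\theta$ | $\cot\theta'$ | $I(\theta,\theta')$ |
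|---|---|---|---|---|
| 24° | 45° | 2.24604 | 1 | > 6.66 |
| 22.5° | 34° | 2.41421 | 1.48256 | > 7.06 |
| 17° | 20° | 3.27085 | 2.74748 | > 9.54 |

Table I. Three intervals that no common edge can contain.

The integrand of (4) is nonnegative, so

$$\theta\le24^\circ\Rightarrow\theta'<45^\circ,\qquad \theta\le22.5^\circ\Rightarrow\theta'<34^\circ,\qquad \theta\le17^\circ\Rightarrow\theta'<20^\circ. \tag{5}$$

**From one small angle to a smaller one** – We now apply (5) along a path of edges.

PROPOSITION 1. *If a balanced set contains all nearest seeds of all vertices within two edges of a vertex $v_0$, then all dual triangles at $v_0$ have all angles larger than 24°.*

PROOF: The nearest seeds of a vertex $v$ lie on a circle about $v$ with no seed inside. Let $2\theta(v)$ be the smallest central angle between two of them. By the inscribed angle theorem, every angle of a dual triangle at $v$ is at least $\theta(v)$.

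Suppose that $\theta(v)\le24^\circ$, and let $p,p'$ attain it. The open minor arc between them contains no seed. They therefore share an edge that starts at $v$ and runs toward their midpoint. After scaling, this is the edge of Lemma 5 with $\theta=\theta(v)$.

Let $v'$ be its other endpoint. Since $\theta'<45^\circ$, the vertex $v'$ lies between $v$ and the midpoint, and the pair subtends the angle $2\theta'$ at $v'$. A third nearest seed of $v'$ cannot lie inside the circle about $v$. It must therefore lie on the minor arc $pp'$ of the circle about $v'$. With one of $p,p'$ it subtends a central angle of at most $\theta'$. Hence $\theta(v')\le\theta'/2$.

If $\theta(v_0)\le24^\circ$, then (5) gives successive vertices with $\theta(v_1)<22.5^\circ$ and $\theta(v_2)<17^\circ$. At the next vertex $v_3$, a nearest seed $p$ of $v_2$ and another seed subtend less than 20°. In the notation of Lemma 4, this means $b<|v_3-p|\sin10^\circ$. That contradicts the lemma, because $\sin10^\circ<0.18<1/(2\pi-1)$. □

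The upper bound of 132° follows from the angle sum. This proves Theorem 1. ■

## B. PROOF OF THEOREM 2

By (1), it suffices to treat stable CVTs with small $\varepsilon$. The terms $o(1)$ below tend to zero with $\varepsilon$, uniformly over configurations and seeds.

**Local charts** – Within a fixed distance of each of its points, $S$ is a graph $\xi+\Gamma(\xi)$ over the tangent plane, with

$$|\Gamma|\le C|\xi|^2,\qquad |D\Gamma|\le C|\xi|,\qquad |D^2\Gamma|\le C.$$

Take the chart at a point $x$. Its nearest seeds have distinct coordinates $\xi_j$, and the tangential gradients at $x$ of their squared distances are $-2\xi_j$. The transversality assumption of Lemma 1 therefore holds.

The function $|\xi|^2+|\Gamma(\xi)|^2$ is strictly convex near zero and takes the same value at all the $\xi_j$. Hence no three of them are collinear. By the inverse function theorem and compactness, there are only finitely many vertices.

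LEMMA 6. *For small $\varepsilon$, the cell of a seed $p$ lies within distance $7b$ of $p$, where $2b$ is the distance from $p$ to the nearest other seed.*

PROOF: Take the chart at $p$, and let $U$ be the projection of the cell. It lies in $|\xi|\le\varepsilon$. Within $|\xi|\le2\varepsilon$, it is defined by the inequalities

$$g_j(\xi)=2\xi\cdot\xi_j+2\Gamma(\xi)\cdot\Gamma(\xi_j)-|\xi_j|^2-|\Gamma(\xi_j)|^2\le0,$$

taken over the other seeds within $4\varepsilon$ of $p$. We have

$$g_j=2\xi\cdot\xi_j-(1+O(\varepsilon^2))|\xi_j|^2,\qquad \nabla g_j=2\xi_j+O(\varepsilon|\xi_j|^2). \tag{6}$$

On $g_j=0$, this gives $\xi\cdot\nabla g_j=(1+o(1))|\xi_j|^2>0$. Each ray from the origin thus leaves $U$ exactly once. The radial function of $U$ is locally a minimum of finitely many C¹ functions, so it is Lipschitz. On the arc defined by $g_j$,

$$h=\frac{\xi\cdot\nabla g_j}{|\nabla g_j|}=\frac{1+o(1)}2\,|p-p_j|.$$

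These estimates do not depend on the shape of $U$.

Projection changes lengths and areas by factors $1+o(1)$, and $\rho=(1+o(1))\rho(p)$ on the cell. Let $D=\operatorname{diam}U$. As in Lemma 4, inequality (3) and Lemma 2 give $D^2\le(\pi+o(1))|U|$.

By (2), the centroid of $U$ is within $o(1)D$ of the origin. By (6), $U$ lies in a half-plane whose edge is at distance $(1+o(1))b$ from the origin. Lemma 3 gives

$$|U|\le2D\big((1+o(1))b+o(1)D\big).$$

Hence $D\le(2\pi+o(1))b$, which proves the lemma. □

**Passing to the plane** – Suppose the theorem fails. Then there are stable CVTs with $\varepsilon\to0$, each having a dual triangle with an angle of at most 24°. Move the corresponding vertex to the origin, rotate its tangent plane to a fixed plane, and scale its distance from the seeds to one. Divide $\rho$ by its value at the vertex.

On bounded sets, the surfaces converge in C¹ to the plane and the densities converge to one. Along a subsequence, the seed sets converge locally in the Hausdorff sense to a closed planar set $K$. By Lemma 6, the three seeds stay at least $2/7$ apart. Their limits form a dual triangle at the origin with an angle of at most 24°.

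Let $P$ consist of the points of $K$ that are nearest to some point of the plane outside $K$. We show that $P$ is balanced.

Let $p\in P$ be nearest to $y\notin K$. The midpoint of $p$ and $y$ has $p$ as its only nearest point. The nearest seeds of surface points approaching this midpoint therefore converge to $p$. By Lemma 6, they stay a fixed distance from all other seeds. Thus $p$ is isolated in $K$, and exactly one seed converges to it.

Lemma 6 also bounds the cells of these seeds uniformly, since there are other seeds at bounded distance. Surface points approaching an interior point of the limiting cell eventually belong to these cells, while those approaching an exterior point eventually do not. Hence the limiting cell is bounded, and the masses and first moments converge. This gives (2).

The points of $K$ that are nearest to some boundary point of this cell form a compact set of isolated points. There are finitely many of them, so the cell is a polygon.

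Finally, every compact segment inside one of its edges is a C¹ limit of arcs of the corresponding sets $E_{ij}$. Approximate the given displacements by tangent vectors, keep only such arcs on the left of (3), and pass to the limit. Exhausting the edges gives the planar inequality (3).

Thus $P$ is balanced. It contains all nearest seeds of all vertices, so the limiting triangle contradicts Proposition 1. ■

## C. PROOF OF THEOREM 3

**The surface** – Put $q=10^{-5}$ and $\gamma=10^{-2}$. We build a surface of revolution about the $z$-axis, depending on a number $H\ge1$ to be chosen last.

Starting at $z=1$, stack vertical cylinders of radius $1+q^k$ and height $H/k^2$, for $k=1,2,\dots$. Join cylinder $k$ to the next by a monotone step of height $1/k^2$. Each step is a rescaled copy of one smooth profile that is flat to infinite order at its ends. The total height is finite. Above it, place the cylinders of radius $1-q^k$ and their steps in reverse order. We call the cylinders *walls*.

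On step $k$, the $l$-th derivative of the radius is $O(q^kk^{2l})$, so the resulting tube is $C^\infty$. Close its top by a smooth cap within radius $1-q$. Join its bottom smoothly to the disc of radius 2 in the plane $z=0$, by a piece that stays at radius at least $1+q$. These end pieces are independent of $H$, up to translation. The result is a smooth embedded sphere $S$.

Let $\mu$ be the vertical projection of its area measure onto the plane. For seeds in the bottom disc,

$$F(X)=\int_Sz^2\,dA+\int\min_i|\xi-p_i|^2\,d\mu(\xi). \tag{7}$$

It suffices to find a local minimizer of the last integral with all seeds in the open disc. The measure $\mu$ is rotation invariant and gives no mass to lines. Let $\nu$ be the part of $\mu$ that does not come from walls. It is independent of $H$, as are all constants below.

**Admissible configurations** – Fix an integer $K\ge2$ and group the walls into *rings*.

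—For $1\le|k|\le K$, ring $k$ has the single wall of radius $r_k=1+\operatorname{sgn}(k)w_k$, where $w_k=q^{|k|}$. Put $b_k=k^{-2}$.

—Ring 0 has all remaining walls. Put $r_0=1$, $w_0=q^K$ and $b_0=\sum_{k>K}k^{-2}$.

The projected walls of ring $k$ have total mass comparable to $Hb_k$, and radii within $qw_k$ of $r_k$.

Let $M$ be a large constant. Give $N_k=\lceil M/w_k\rceil$ seeds to each ring $k\ne0$, and the remaining $N_0$ seeds to ring 0. For large $n$, choose $K$ maximal subject to $N_0\ge M/w_0$. Then

$$M/w_k\le N_k\le4M/(qw_k)\quad\text{for all }k.$$

Call a configuration *admissible* if, for each $k$, the seeds of ring $k$ lie in the annulus

$$A_k=\{\xi:\ \big||\xi|-r_k\big|\le2qw_k\}$$

and their consecutive angular gaps are at most $2\gamma w_k$. Coincident seeds are allowed for now, with ties assigned by index. The admissible set is compact and, for large $M$, nonempty. Let $X$ minimize (7) on it. We show that no constraint is active.

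**Removal and insertion** – In an admissible configuration, each projected wall point of ring $k$ is within $2\gamma w_k$ of a seed of that ring. It is at least $w_k/2$ from the other annuli. A planar cell of ring $k$ thus meets no wall of another ring.

Being convex, the cell lies in the region $Z_k$ around $A_k$ bounded by the nearest walls of the other rings. For the two extreme rings there is such a wall on one side only. By construction, $\nu(Z_k)\le Cb_k$ and $\mu(Z_k)\le CHb_k$. Every point of $Z_k\cap\operatorname{supp}\mu$ is within $Cw_k$ of a seed of ring $k$. Three estimates follow for this ring.

(i) Each cell $U$ has $\nu(U)\le Cb_kw_k$, by rotation invariance.

(ii) Removing the seed of $U$ costs at most $Cw_k^2\mu(U)$, provided that the gaps remain at most $2\gamma w_k$.

(iii) If some gap has size $g\ge\eta w_k$, then inserting a suitable seed in $A_k$ saves at least $c(\eta)Hb_kw_k^3$.

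To see (iii), consider the wall points of the ring in the central quarter of the gap. They have mass at least $c\eta Hb_kw_k$ and are at distance at least $g/3$ from all seeds. They can be covered by $C(\eta)$ discs of radius $g/10$ with centers in $A_k$. Insert the center of the disc that contains most of this mass. Removing another seed beforehand can only increase the saving.

**The gap constraints are inactive** – Suppose that ring $k$ has a gap of size at least $\gamma w_k$. For at least half of its seeds, the two adjacent gaps sum to at most $8\pi/N_k$, which is at most $2\gamma w_k$ for large $M$. One of these seeds has a cell of mass at most $2\mu(Z_k)/N_k$. By (ii), removing it costs at most $CHb_kw_k^3/M$.

Fix $M$ so large that this is less than the saving in (iii) with $\eta=\gamma$. Removal followed by insertion then gives an admissible configuration of lower energy, a contradiction. Hence all gaps in ring $k$ are smaller than $\gamma w_k$. The choice of $M$ is independent of $H$ and $n$, and constants may now depend on it.

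**The radial constraints are inactive** – Any one seed can now be removed without violating the gap constraints. Some gap in ring $k$ has size at least $2\pi/N_k\ge cw_k$. By (iii) and minimality, removing any seed of the ring must cost at least $cHb_kw_k^3$. The seeds are therefore distinct, and (ii) gives

$$\mu(U)\ge cHb_kw_k$$

for each cell $U$ of the ring. By (i), the fraction of this mass that does not come from walls is at most $C/H$.

Let $p$ be the seed of $U$, and put $e=p/|p|$. The wall points in $U$ are within $2\gamma w_k$ of $p$, and their radii are within $qw_k$ of $r_k$. Since $w_k\le q$, they satisfy $|\xi\cdot e-r_k|\le\frac32qw_k$. The remaining mass of $U$ is within $Cw_k$ of $p$. The $\mu$-centroid $\bar\xi$ of $U$ thus satisfies

$$|\bar\xi\cdot e-r_k|\le\left(\tf\frac32q+\frac CH\right)w_k<2qw_k,$$

once $H$ is fixed sufficiently large.

If $p$ lay on $\partial A_k$, a small radial move into $A_k$ would bring it closer to $\bar\xi$. This would lower the energy without changing the gaps, a contradiction.

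All configurations near $X$ are therefore admissible. By (7), $X$ is a stable CVT of $S$ with energy at least $\int_Sz^2\,dA$. ■

## D. PROOF OF THEOREM 4

**Uneven spacing** – Suppose that $\delta\le\lambda\varepsilon$, where $\lambda<1$. Removing one seed of a closest pair increases distances by at most $\delta$, on a cell of area at most $C\varepsilon^2$. The cost is at most $C\lambda\varepsilon^4$.

Inserting a seed at a farthest point saves at least $\varepsilon^2/2$ in squared distance at every point within $\varepsilon/4$ of it. The total saving is at least $c\varepsilon^4$. Fix $\lambda$ so small that the cost is at most half of this. By (1), alternative (b) holds.

**Even spacing** – Suppose that $\delta>\lambda\varepsilon$. The neighborhoods of radius $\delta/2$ of the seeds are disjoint, so $\varepsilon\le Cn^{-1/2}$. If (a) fails, some dual triangle has an angle of at most 24°. We claim that, for large $n$, a move of the second kind then saves at least $c\varepsilon^4$.

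Otherwise there is a sequence of such configurations, with $n\to\infty$, for which the best saving is $o(\varepsilon^4)$. Rescale by $1/\varepsilon$ about the offending vertex, as in Appendix B. A subsequence converges to a planar seed set with separation at least $\lambda$ and covering radius at most one. This set has a dual triangle with an angle of at most 24°.

Displacing two seeds by less than one changes the rescaled integrand only on a bounded region, where it converges uniformly. No such displacement can therefore lower the energy in the limit. The proof of Lemma 1 uses only these energy differences, so it shows that the limiting seeds form a balanced set. This contradicts Proposition 1. The claim and (1) give (b).

**Counting moves** – A move as in (b) increases $1/F$ by at least $c$. By (1), $0<1/F\le Cn$ for every configuration. There can thus be at most $Cn$ such moves, after enlarging $C$, and one is available until (a) holds. ■
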